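# Optimal Planning Under Action Costs: Completeness by a Single Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The declarative planning language $\mathcal{K}^c$ attaches costs to actions. Eiter, Faber, Leone, Pfeifer, and Polleres showed that, for propositional problems with polynomial plan length and costs written in binary, computing an optimal optimistic plan is $\mathrm{F}\Delta_2^P$-complete and computing an optimal secure plan is $\mathrm{F}\Delta_4^P$-complete. Their proof uses two planning domains and imports two completeness theorems for optimization problems. In this paper, we prove the theorem with one small domain, which evaluates a Boolean circuit, and one reduction, which starts from an oracle machine. Only the quantifier form of the Polynomial Hierarchy and the simulation of machines by circuits are taken for granted. Furthermore, the same domain yields the known classification of planning under a cost bound.

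## 1. Introduction

When actions have costs, a planner is expected to return a cheapest plan. The language $\mathcal{K}^c$ (Eiter, Faber, Leone, Pfeifer, & Polleres, 2003) poses this task for two kinds of plans. An *optimistic* plan reaches the goal in some evolution of the system, while a *secure* (or conformant) plan can be carried out and reaches the goal in every evolution. The central complexity result of that paper, its Theorem 4.5, concerns propositional problems with polynomial plan length. It states that finding a cheapest plan is $\mathrm{F}\Delta_2^P$-complete in the optimistic case and $\mathrm{F}\Delta_4^P$-complete in the secure case.

The published lower bounds pass through intermediate problems: MAX WEIGHT SAT in the first case, and finding the lexicographically first solution of an open quantified Boolean formula (QBF) in the second. Each needs its own completeness theorem (Krentel, 1988, 1992) and its own encoding in $\mathcal{K}^c$.

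We show that the intermediate problems can be dropped. Following an idea of Krentel (1988), we let a plan announce the oracle's answers to the queries of a machine. The plan must justify each "yes" and pay for each "no", so that the cheapest plan tells the truth. Our contributions are as follows.

- We give one domain that serves both lower bounds. It spends one rule on each gate of a circuit, and its transitions can be read directly from its rules.

- We prove the full theorem from this domain, without any earlier result on planning or on optimization. Both upper bounds come from a single prefix search.

- We obtain hardness for every fixed plan length $l\ge1$, and in the optimistic case for deterministic domains with one initial state. Like the original proof, ours uses concurrent actions and binary costs.

Section 2 recalls the language, and Section 3 contains the proof. Section 4 compares it with earlier work, and Section 5 concludes.

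## 2. Short Review of Language $\mathcal{K}^c$

We restate the propositional case of the definitions of Eiter et al. (2003, Section 3 and Appendix A).

**Fluents and states.** A *fluent literal* is a fluent $f$ or its strong negation $-f$. A *state* is a consistent set of fluent literals. Static background knowledge is given by a logic program with a unique answer set $M$. A *body* is a list of literals, each either plain or preceded by `not`. It *holds* in a set $S$ if its plain literals belong to $S\cup M$ and the others do not.

**Causation rules.** A rule has the form

$$\texttt{caused } f \texttt{ if } B \texttt{ after } E.$$

The head $f$ is a fluent literal or `false`. The parts $B$ and $E$ are bodies, of which only $E$ may mention actions, and empty parts are omitted. The rule is *static* if $E$ is empty. Rules are listed under `always`, except for static rules meant only for the initial state, which are listed under `initially`.

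A state $t$ is *stable* for a set $Q$ of rules if it is an answer set (Gelfond & Lifschitz, 1991) of the corresponding clauses $f\leftarrow B$. That is, we delete each clause containing some `not` $e$ with $e\in t\cup M$, and drop the `not`-literals from the others. The heads then derivable with the help of $M$ must be exactly the members of $t$. In particular, `false` must not be derivable.

If no `if`-part in $Q$ has a plain literal, then only facts remain after these deletions. In this case a state $t$ is stable iff

$$t=\{\,\text{heads of the rules in } Q \text{ whose }\texttt{if}\text{-part holds in } t\,\}. \tag{1}$$

**Transitions.** A *legal initial state* is a state that is stable for the set of all static rules. For states $s,t$ and a set $A$ of actions, the transition $\langle s,A,t\rangle$ is *legal* if

- each $a\in A$ has a statement `executable` $a$ `if` $E$ such that $E$ holds in $s\cup A$, and
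- $t$ is stable for those `always` rules whose `after`-part holds in $s\cup A$.

We then call $t$ an *$A$-successor* of $s$.

**Macros.** The statement `total f` abbreviates the two rules `caused f if not -f` and `caused -f if not f`. The statement `forbidden B` abbreviates `caused false if B`.

**Plans.** A *planning problem* consists of a domain as above and a query $G\,?\,(l)$, where the goal $G$ is a body over fluent literals and $l$ is the plan length. A *trajectory* for $\langle A_1,\dots,A_j\rangle$ is a sequence $s_0,\dots,s_j$ in which $s_0$ is a legal initial state and each further $s_i$ is an $A_i$-successor of $s_{i-1}$.

A sequence $P=\langle A_1,\dots,A_l\rangle$ is an *optimistic plan* if it has a trajectory whose last state satisfies $G$. It is a *secure plan* if, in addition, the following holds.

> **(S)** For every $j\le l$ and every trajectory $s_0,\dots,s_j$ for $\langle A_1,\dots,A_j\rangle$: if $j<l$, then $s_j$ has an $A_{j+1}$-successor, and if $j=l$, then $G$ holds in $s_j$.

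**Action costs.** The declaration of an action $a$ determines its cost $cost_j(a)\in\mathbb N$ at step $j$. The cost of $P$ is $\sum_{j=1}^l\sum_{a\in A_j}cost_j(a)$. An optimistic (resp. secure) plan is *optimal* if no optimistic (resp. secure) plan is cheaper. It is *admissible* for a given bound if its cost does not exceed that bound.

## 3. Computational Complexity

### 3.1 Complexity Classes

The class $\mathrm{F}\Delta_{k+1}^P$ consists of the partial functions computable in deterministic polynomial time with a $\Sigma_k^P$ oracle, where $\Sigma_1^P=\mathrm{NP}$. A search problem belongs to this class if some such function returns a solution whenever one exists and is undefined otherwise.

The problem is *hard* for the class if, for each function $F$ in the class, there are polynomial-time computable $h_1,h_2$ with two properties. First, the instance $h_1(I)$ has a solution whenever $F(I)$ is defined. Second, $F(I)=h_2(I,P)$ for every solution $P$ of $h_1(I)$. Like $F$, the function $h_2$ may be partial.

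We use two textbook facts (cf. Papadimitriou, 1994).

**Quantifiers** (Stockmeyer, 1976; Wrathall, 1976). A language $L$ is in $\Sigma_3^P$ iff there is a polynomial-time predicate $R$ such that

$$q\in L\iff\exists w\,\forall x\,\exists y\;R(q,w,x,y), \tag{2}$$

where $w,x,y$ are bit strings of a length polynomial in $|q|$. The same holds for NP with $x$ and $y$ empty. By letting $R$ ignore surplus bits, we may also use any greater length.

**Circuits** (Ladner, 1975). For a polynomial-time predicate, a Boolean circuit computing it on inputs of length $n$ can be built in time polynomial in $n$. Since NOR is a complete basis, all gates may be taken to be binary NOR gates.

### 3.2 Problem Setting

We adopt the setting of Eiter et al. (2003, Section 4.2). Planning problems are propositional and well-defined, the plan length is bounded by a polynomial in the input size, and $M$ and the values $cost_j(a)$ are computable in polynomial time. Numbers are written in binary.

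Stability can be tested by forward chaining. Hence one can check in polynomial time whether a given initial state, transition, or trajectory is legal.

### 3.3 A Planning Domain for Circuits

Let $C(z,x,y)$ be a NOR circuit with three blocks of input bits and output gate `out`. The blocks $x$ and $y$ may be empty. We call a value of $z$ *accepted* if

$$\forall x\,\exists y\;\,C(z,x,y)=1 .$$

Given a cost $c_i$ for each bit $z_i$ and a length $l\geq 1$, let $\mathcal P_C$ be the problem in Figure 1, with empty background knowledge. It has an action $a_i$ for each bit $z_i$. We identify a set of actions with its characteristic vector, which is a value of $z$.

```
fluents:    one for each input bit and each gate of C
actions:    a_i costs c_i.

initially:  total x_i.
            caused out.

always:     executable a_i.
            caused z_i after a_i.
            caused x_i after x_i.
            total y_i.
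            caused g if not u, not v.     (for each gate g = NOR(u,v))
            forbidden not out.

goal:       out ? (l)
```

Figure 1: The problem $\mathcal P_C$. The index $i$ ranges over the bits of the respective block.

**Lemma 3.1** *A sequence $\langle A_1,\dots,A_l\rangle$ is a secure plan for $\mathcal P_C$ iff every $A_j$ is accepted. If $x$ is empty, the same holds for optimistic plans.*

*Proof.* We read a state as giving the value 1 to the inputs and gates that it contains, and 0 to the rest. No `if`-part has a plain literal, so (1) applies.

Every value of $x$ occurs in a legal initial state. Indeed, choose $x_i$ or $-x_i$ as that value dictates, and take all $y_i$ and no $z_i$. Then evaluate the gates in topological order, but include `out` regardless of its inputs. The resulting state satisfies (1).

Next, every action set $A$ is executable. By (1), a state $t$ is an $A$-successor of $s$ iff

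- $z$ has the value $A$ in $t$, and $x$ has the same value in $t$ as in $s$;
- $t$ contains exactly one of $y_i$ and $-y_i$ for each $i$, and no other negative literal;
- each gate has in $t$ the NOR of the values of its inputs, and `out` $\in t$.

Thus a state with value $x$ has an $A$-successor iff $\exists y\;C(A,x,y)=1$. Moreover, every successor keeps the value $x$ and satisfies the goal.

If all $A_j$ are accepted, then every trajectory for a proper prefix of the sequence can be extended, and every full trajectory reaches the goal. Since a legal initial state exists, the sequence is a secure plan, and in particular an optimistic one.

Conversely, a full trajectory that starts with value $x$ shows that $\exists y\;C(A_j,x,y)=1$ for all $j$. A secure plan has a full trajectory from every legal initial state, and hence for every $x$, so all $A_j$ are accepted. If $x$ is empty, the one trajectory of an optimistic plan suffices. □

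### 3.4 Results

**Theorem 3.2 (Complexity of optimal planning; Eiter et al., 2003, Theorem 4.5)** *In the setting of Section 3.2, (i) computing an optimal optimistic plan is $\mathrm{F}\Delta_2^P$-complete, and (ii) computing an optimal secure plan is $\mathrm{F}\Delta_4^P$-complete. Both problems are hard for every fixed plan length $l\ge1$.*

*Proof.* We treat both parts together. In (i), let $k=1$ and let "plan" mean optimistic plan. In (ii), let $k=3$ and let "plan" mean secure plan.

*Membership:* A *certificate* is a bit string that lists the cost of a plan, then the plan, and then a trajectory for it that reaches the goal. We write sets as characteristic vectors, and pad the cost with leading zeros to the length of $\sum_{j\le l}\sum_a cost_j(a)$. All certificates then have the same polynomial length. Since the cost comes first, the lexicographically least certificate contains an optimal plan.

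Deciding whether a given string is a prefix of a certificate is in $\Sigma_k^P$. In (i), we guess the remaining bits and check the whole string in polynomial time. In (ii), we also require (S), which has the form "for all $j,s_0,\dots,s_j$ there is a state $t$ such that a polynomial-time test succeeds". This gives the quantifier pattern (2).

One oracle call on the empty prefix tells us whether a plan exists. If so, we build the least certificate bit by bit, appending 0 when the oracle permits it and 1 otherwise.

*Hardness:* Let $F$ be computed by a polynomial-time machine $N$ with an oracle $L\in\Sigma_k^P$. Write $L$ in the form (2), with $x,y$ empty if $k=1$, and fix an input $I$. By adding a clock and dummy queries, we may assume that, whatever answers it receives, $N$ halts in polynomial time and asks exactly $m\geq1$ queries, where $m$ is a polynomial in $|I|$. We use string lengths in (2) that suffice for all these queries.

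Encode "yes" by 0 and "no" by 1. For $b\in\{0,1\}^m$, let $q_i(b)$ be the $i$-th query that $N$ asks when it is given the answers $b$. This query depends only on $b_1,\dots,b_{i-1}$. Call $b$ *sound* if all its "yes" answers are correct, that is, if $b_i=0$ implies $q_i(b)\in L$.

The sequence $b^*$ of true answers is the least sound sequence, when sequences are read as binary numbers. Clearly it is sound. If $b<b^*$, then $b_i=0$ and $b^*_i=1$ at the first position $i$ where they differ. Hence $q_i(b)=q_i(b^*)\notin L$, and $b$ is not sound.

Now put $z=(b,w^1,\dots,w^m)$ and $y=(y^1,\dots,y^m)$, and build a circuit for the polynomial-time condition

$$C(z,x,y)\;=\;\bigwedge_{i=1}^m\Bigl(b_i=1\ \vee\ R\bigl(q_i(b),w^i,x,y^i\bigr)\Bigr). \tag{3}$$

Each conjunct has its own $y^i$, so $\forall x\,\exists y$ distributes over the conjunction. By (2), a sequence $b$ therefore extends to an accepted $z$ iff it is sound.

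Give the action for $b_i$ the cost $2^{m-i}$, and all other actions the cost 0. The cost of an action set $z$ is then the number $b$. Let $h_1(I)=\mathcal P_C$, which can be written down in polynomial time.

By Lemma 3.1, the plans for $\mathcal P_C$ are exactly the sequences of $l$ accepted action sets. Hence a plan exists, and every optimal plan has $b=b^*$ at each step. The function $h_2$ reads $b^*$ from the first step and runs $N$ on $I$ with these answers. This is the true computation of $N$, so its result is $F(I)$. □

For $k=1$, the problem $\mathcal P_C$ has no `total` statements. It then has one legal initial state, and each state has at most one $A$-successor for each $A$. Thus the hardness in (i) requires neither incomplete knowledge nor nondeterminism.

Eiter et al. classify admissible planning first and use that result for optimal planning. Here it is a by-product. Recall that NPMV (resp. $\Sigma_3^P\mathrm{MV}$) contains the search problems whose solutions are the outputs of the accepting runs of a nondeterministic polynomial-time machine with no oracle (resp. with a $\Sigma_2^P$ oracle).

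**Corollary 3.3 (Complexity of admissible planning; Eiter et al., 2003, Theorem 4.4)** *In the setting of Section 3.2, deciding whether an admissible optimistic (resp. secure) plan exists is NP-complete (resp. $\Sigma_3^P$-complete). Finding one is complete for NPMV (resp. $\Sigma_3^P\mathrm{MV}$). These problems are hard for every fixed $l\ge1$.*

*Proof.* *Membership:* Guess a certificate, check it and the cost bound, and output its plan. In the secure case, one $\Sigma_2^P$ query decides whether (S) fails.

*Hardness:* Given a machine of the respective kind and an input, let $z$ record the nondeterministic choices of a run. If there is no oracle, let $C(z)$ test that this run accepts.

With a $\Sigma_2^P$ oracle, written in $\exists\forall$ form, let $z$ also record the answers and, for each "yes", a witness for the existential quantifier. Correctness of such a witness is a $\forall$ condition, and correctness of a "no" is a $\forall\exists$ condition. As in (3), these conditions and the test that the run accepts combine into a single condition $\forall x\,\exists y\;C(z,x,y)=1$.

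Set all costs and the bound to 0. By Lemma 3.1, $\mathcal P_C$ has an admissible plan iff the machine has an accepting run. The first step of any such plan yields an accepting run, and hence an output, and every output arises in this way. Since the languages accepted by these machines form NP and $\Sigma_3^P$, respectively, this also proves hardness of the decision problems. □

## 4. Related Work

Theorem 3.2 and Corollary 3.3 are due to Eiter et al. (2003). Their proof is the closest earlier work, and we know of no later simplification of it. Table 1 compares the two proofs.

| | Eiter et al. (2003) | This paper |
|---|---|---|
| Hardness (i) starts from | completeness of MAX WEIGHT SAT | an oracle machine |
| Hardness (ii) starts from | completeness of a lexicographic QBF problem | an oracle machine, by the same argument |
| Planning domains | two, verified separately | one |
| Membership | admissible planning, binary search for the cost, then stepwise plan construction | one prefix search |

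Table 1: Ingredients of the two proofs

The saving arises because $\mathcal{K}^c$ already offers gates, hard constraints, and weights. The computation therefore need not be turned into weighted clauses or a 3CNF matrix and then translated again. In particular, the first domain of Eiter et al. has forced actions that detect violated clauses, and further forced actions that copy an assignment from the initial state into the plan. Neither kind is needed here.

The individual ideas have earlier sources. Guessing oracle answers, verifying only the positive ones, and recovering the true answers as a lexicographic optimum is the argument of Krentel (1988); see also Papadimitriou (1994, Section 17.1), and Krentel (1992) for higher levels of the hierarchy. We have proved the small part of that theory which the theorem needs.

Representing the three quantifiers by the actions, the initial state, and the successor state comes from the analysis of the language $\mathcal K$ (Eiter, Faber, Leone, Pfeifer, & Polleres, 2004). Turner (2002) obtains matching results for domains described in classical logic. Figure 1 is a circuit version of the second domain of Eiter et al. (2003), who also use powers of two as costs. Prefix search and the encoding of gates by logic program rules are folklore.

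More recently, Mazzotta, Ricca, and Truszczyński (2024) have related quantified answer set programs with weak constraints to the $\Delta$-levels of the hierarchy. Their results concern a different formalism and are not used here.

## 5. Conclusion and Outlook

We have derived the complexity of optimal and admissible planning in propositional $\mathcal{K}^c$, for polynomial plan length, from one lemma about a circuit-evaluating domain. The optimistic case is the secure case with two empty blocks of inputs. The other theorems of Eiter et al. (2003), on checking well-definedness and on the translation to logic programs, are independent of these results and have not been treated.

Our reduction relies on concurrent actions and exponentially large costs. It would be interesting to find an equally short uniform treatment of sequential plans and of small costs.

## References

Eiter, T., Faber, W., Leone, N., Pfeifer, G., & Polleres, A. (2003). Answer Set Planning Under Action Costs. *Journal of Artificial Intelligence Research*, *19*, 25–71. arXiv:1106.5257.

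Eiter, T., Faber, W., Leone, N., Pfeifer, G., & Polleres, A. (2004). A Logic Programming Approach to Knowledge-State Planning: Semantics and Complexity. *ACM Transactions on Computational Logic*, *5*(2), 206–263. arXiv:cs/0112006.

Gelfond, M., & Lifschitz, V. (1991). Classical Negation in Logic Programs and Disjunctive Databases. *New Generation Computing*, *9*, 365–385.

Krentel, M. W. (1988). The Complexity of Optimization Problems. *Journal of Computer and System Sciences*, *36*(3), 490–509.

Krentel, M. W. (1992). Generalizations of Opt P to the Polynomial Hierarchy. *Theoretical Computer Science*, *97*(2), 183–198.

Ladner, R. E. (1975). The Circuit Value Problem is Log Space Complete for P. *SIGACT News*, *7*(1), 18–20.

Mazzotta, G., Ricca, F., & Truszczyński, M. (2024). Quantifying over Optimum Answer Sets. arXiv:2408.07697.

Papadimitriou, C. H. (1994). *Computational Complexity*. Addison-Wesley.

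Stockmeyer, L. J. (1976). The Polynomial-Time Hierarchy. *Theoretical Computer Science*, *3*(1), 1–22.

Turner, H. (2002). Polynomial-Length Planning Spans the Polynomial Hierarchy. In *Proceedings of the 8th European Conference on Logics in Artificial Intelligence (JELIA 2002)*, No. 2424 in Lecture Notes in Computer Science, pp. 111–124. Springer.

Wrathall, C. (1976). Complete Sets and the Polynomial-Time Hierarchy. *Theoretical Computer Science*, *3*(1), 23–33.
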